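# Late Changes and Detection Delays in Monitoring Object-valued Time Series under Interlaced Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the weights in the monitoring procedure of Zhang, Kutta and Shao (2026) can be improved under their dependence assumption, whose main ingredient is interlaced $\rho$-mixing without a rate. Among continuous discount functions $g$ with $g(\tau)/\sqrt\tau$ nondecreasing, their open-end null limit holds for every such process if and only if $\liminf_{\tau\to\infty} g(\tau)/(\sqrt\tau\log\log\tau)>0$. Otherwise, a two-valued null process triggers a false alarm with probability one, whatever the training size $n$ and the critical value. The same construction gives lower bounds for all procedures. Consider changes of size $\|\Delta\|$ at times $k^*\le nR_n$, where $R_n\to\infty$. They can be detected consistently when $\sqrt{k^*}\|\Delta\|$ exceeds a prescribed sequence of larger order than $\log\log R_n$. For any smaller order, no asymptotically valid procedure has worst-case limiting power above its level. For changes of fixed size within a closed-end horizon, every prescribed delay of larger order than $\log^2n$ is attainable, and in the worst case no delay of smaller order is. Delays of order $o(\log^2n/\log\log n)$ remain unattainable in the worst case under any polynomial mixing rate.

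## 1 Introduction

A sequential monitoring procedure inspects many stretches of data and must hold the probability of a false alarm over all of them. Its weights determine how this probability is divided between short and long stretches, and between early and late times. They therefore govern both the detection delay and the sensitivity to late changes. In the training-sample framework of Chu et al. (1996), weights are usually calibrated through a Brownian limit; see, for example, Gösmann et al. (2021). A functional central limit theorem, however, gives no control over very short stretches or very late times, where the choice of weights matters most.

Zhang, Kutta and Shao (2026), henceforth ZKS, monitor the marginal distribution of a time series in a metric space of negative type. Their statistic is self-normalized and is built from bounded Hilbert-space features. Their theory requires interlaced $\rho$-mixing, with no rate, and a summability condition on pairs of observations. They leave two questions open: what can be detected when the scaled change time $r_0=k^*/n$ diverges, and how far the split-location weight and the open-end discount can be optimized.

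The benchmarks come from independent data. There, the optimal delay for a fixed change is logarithmic (Lorden, 1971; Lai, 1998; Yu et al., 2023), and an unbounded horizon costs the square root of an iterated logarithm (Farrell, 1964). For dependent data, Kutta and Dörnemann (2025) obtain short polynomial delays using Hölder weights. The closest positive results are those of Bastian and Kutta (2025), who attain logarithmic delay and detect late changes of larger order than $(\log r_0/k^*)^{1/2}$. Their result for dependent Banach-valued data assumes subgaussian partial sums and a Gaussian coupling with polynomial error rate. Under ordinary $\rho$-mixing at rate $(\log m)^{-r}$, $r>1$, Shao (1993) proved the law of the iterated logarithm. Under interlaced mixing without a rate, the standard tools are moment inequalities (Bradley, 1992; Bryc and Smoleński, 1993; Utev and Peligrad, 2003). For bounded variables these give the almost sure bound $o\{\sqrt k(\log k)^\epsilon\}$ for every $\epsilon>0$.

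We answer both questions of ZKS at the level of rates. Under their assumption, the logarithmic factors in the independent-data benchmarks must be squared. There are three main findings.

First, the critical open-end discount is $\sqrt\tau\log\log\tau$. Theorem 1 gives a necessary and sufficient condition, subject to monotonicity of $g(\tau)/\sqrt\tau$. The sufficient condition of ZKS excludes even $\sqrt{\tau\log\tau}$, while the Brownian limit suggests $\sqrt{\tau\log\log\tau}$. The underlying probabilistic fact is Theorem 2: centered partial sums of the bounded features are $o(\sqrt k\log\log k)$ almost surely, and this bound cannot be improved. In particular, the law of the iterated logarithm can fail for a two-valued interlaced $\rho$-mixing sequence.

Second, the loss applies to every procedure. Theorems 3 and 5 identify $\log\log R_n/\sqrt{k^*}$ as the worst-case detection boundary for changes at times $k^*\le nR_n$. With the critical discount, the statistic of ZKS attains this boundary when the change direction stays away from orthogonality to the pre-change mean. A power enhancement attains it in all directions.

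Third, the worst-case delay boundary for fixed changes within a closed-end horizon is $\log^2n$ (Theorems 5 and 6). The lower bound holds even if everything except the change time is known. A polynomial mixing rate can lower this boundary by at most a factor $\log\log n$.

All lower bounds come from one construction: a stationary process that imitates change points on every time scale at once while remaining interlaced mixing. Section 2 presents it and treats open-end monitoring. Section 3 treats detection delay, and Section 4 concludes. All proofs are in the supplementary material that follows the references.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Hilbert space in context. The positive constants $c$ and $C$ may change from line to line. We set $x/0=\infty$ for $x>0$ and $0/0=0$.

## 2 Open-End Monitoring: Critical Discounting and Late Changes

### 2.1 Preliminary Result

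Let $X_t$ take values in a separable metric space $(\mathcal X,d)$ of negative type with at least two points. The double embedding of ZKS maps $X_t$ injectively to a feature $Y_t$ in a separable Hilbert space $\mathbb H$, with $\langle Y_s,Y_t\rangle=f\{d(X_s,X_t)\}$. An example is $f(x)=e^{-x}$. We normalize $f(0)=1$, so that $\|Y_t\|=1$.

Let $\rho(m)$ be the supremum of the maximal correlation between $\sigma(Y_t:t\in I)$ and $\sigma(Y_t:t\in J)$ over all $I,J\subset\mathbb Z$ at distance at least $m$. The two sets may interlace. Let $\alpha_{1,1}(m)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(Y_s)$, $B\in\sigma(Y_t)$ and $|s-t|\ge m$. Under the null hypothesis, ZKS assume the following.

**Assumption 1.** The process $\{Y_t\}$ is strictly stationary with mean $\mu$ and long-run covariance operator $Q$. Moreover, $\rho(m)\to0$, $\sum_m\alpha_{1,1}(m)^\beta<\infty$ for some $\beta\in(0,1)$, and $\langle Q\mu,\mu\rangle>0$.

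Write $U_k=\sum_{t=1}^kY_t$ and $S_k=U_k-k\mu$. Under Assumption 1, for every finite $T$,
$$\{n^{-1/2}S_{\lfloor nr\rfloor}\}_{r\in[0,T]}\rightsquigarrow \{B_Q(r)\}_{r\in[0,T]}\tag{1}$$
in the Skorokhod space, where $B_Q$ is Brownian motion with covariance operator $Q$. This result is due to Bucchia and Wendler (2017) and is Theorem 1 in ZKS.

### 2.2 Problem Setup and Monitoring Statistic

The first $n$ observations form a stable training sample. For $n<s<k$, ZKS define
$$C_{k,n}(s)=\frac{U_s-(s/k)U_k}{\sqrt n},\qquad T_{k,n}(s)=\Big\langle\frac{U_k}k,C_{k,n}(s)\Big\rangle,\qquad W_n=\frac1{n^4}\sum_{t=1}^n\Big\langle U_n,U_t-\frac tnU_n\Big\rangle^2.$$
For a horizon $T\in(1,\infty]$ and a positive continuous weight $v$ on $\{1\le r<\tau\le T\}$, set
$$G_n[v]=\sup_{n<s<k\le Tn}v\Big(\frac kn,\frac sn\Big)\frac{|T_{k,n}(s)|}{\sqrt{W_n}},\qquad
G[v]=\sup_{1\le r<\tau\le T}\frac{v(\tau,r)\,|B(r)-(r/\tau)B(\tau)|}{[\int_0^1\{B(u)-uB(1)\}^2du]^{1/2}},$$
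where $B$ is a standard Brownian motion. The open-end statistic $G_{n,g}$ of ZKS and its limit $G_g$ correspond to $T=\infty$ and $v=1/g(\tau)$. Their split-weighted statistic $G_n^w$ corresponds to $T<\infty$ and $v=w(\tau-r)$.

A *procedure* is a sequence of possibly randomized stopping times $\hat k_n$. It has *asymptotic level* $\gamma\in(0,1)$ if $\limsup_nP(\hat k_n<\infty)\le\gamma$ for each fixed process satisfying Assumption 1. No uniformity over processes is required. Alternatives are described as follows.

**Assumption 2.** We observe $Y_t^{(1)}$ for $t\le k^*$ and $Y_t^{(2)}$ for $t>k^*$, where $k^*>n$. The two regimes are jointly stationary with means $\mu_1$ and $\mu_2$. The regimes and $k^*$ may depend on $n$, but each regime satisfies $\rho(m_0)\le1/2$ for a fixed $m_0$.

We write $\Delta=\mu_2-\mu_1$, $\theta_\Delta=\langle\mu_1,\Delta\rangle$ and $r_0=k^*/n$.

### 2.3 A Stationary Process that Imitates Change Points

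A *rate* is a nonincreasing function $\bar\rho:[1,\infty)\to(0,1]$ that tends to zero. Fix a rate and put $\varphi(m)=\log\{e/\bar\rho(m)\}$. With $K=288$, define for $j\ge1$
$$L_j=2^j,\qquad \varepsilon_j=\frac{\bar\rho(3L_j)}{2K},\qquad u_j=\sqrt{\log(1/\varepsilon_j)},\qquad q_j=\varepsilon_j^2.$$
A *site* $b=(j,k)$ has level $j\ge1$ and position $k\in\mathbb Z$. It carries the Haar function
$$\psi_b(t)=L_j^{-1/2}\big[\mathbb 1\{k<t\le k+L_j/2\}-\mathbb 1\{k+L_j/2<t\le k+L_j\}\big].$$
Two distinct sites of level $j$ are *neighbors* if their positions differ by less than $L_j$.

Give the sites independent marks $M_b\in\{0,1,2,\dots\}$ with
$$P(M_b\ge i)=q_j^i/L_j,\qquad i\ge1.$$
A site is *free* if all its neighbors have mark zero, and *active* if it is free and its own mark is positive. This is the hard-core thinning of Matérn (1960). Define
$$H^{(j)}=u_j\sum_{b\text{ active of level }j}M_b\psi_b,\qquad H=\sum_{j\ge1}H^{(j)}.$$

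We normalize spectral densities so that unit white noise has density one. The supplement shows that $H$ has a spectral density $f_H\le K\varepsilon_1$. Let $V$ be a centered stationary Gaussian sequence with spectral density $2K\varepsilon_1-f_H$, and let $Z$ be i.i.d. standard normal, with $H,V,Z$ independent. Set
$$\zeta_t=H_t+V_t+Z_t.\tag{2}$$
Fix two objects $x_0\ne x_1$ and choose $z_0$ with $P(\zeta_0>z_0)=1/4$. The observed process is $X_t=x_1$ if $\zeta_t>z_0$ and $X_t=x_0$ otherwise. Denote its law by $P_0$.

**Proposition 1.** *The stationary sequence $\zeta$ satisfies $\rho(m)\le\bar\rho(m)$ and $\alpha_{1,1}(m)\le Cm^{-3/2}$ for all $m\ge1$. The process $P_0$ satisfies Assumption 1.*

Alternatives are obtained by shifting $\zeta$ before thresholding. For $\delta\in(0,1]$, let $P^+_{k,\delta}$ correspond to $\zeta_t+\delta\mathbb 1\{t>k\}$, and let $P^-_{k,\delta}$ correspond to $\zeta_t-\delta\mathbb 1\{t\le k\}$. Both regimes are functions of $\zeta_t$, so the pair obeys the mixing bounds of Proposition 1 uniformly in $k$ and $\delta$. Since $\zeta_0$ has a positive continuous density, $c\delta\le\|\Delta\|\le C\delta$.

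**Role of the three components.** Each half of a Haar function in $H$ looks like a change in level. The heights have geometric tails, so a standardized excursion of size $x$ has a cost exponential in $x$ rather than in $x^2$. The noise $Z$ hides the last step of each height. Even after seeing a large excursion on one set of times, an observer usually expects a much more common, smaller one on an interlacing set, and this keeps the maximal correlation small. Finally, $V$ cancels the autocovariances of $H$, which gives the bound on $\alpha_{1,1}$ however slowly $\bar\rho$ decays.

### 2.4 Theoretical Properties under the Null and Alternative

In this subsection, $g:[1,\infty)\to(0,\infty)$ is continuous and $g(\tau)/\sqrt\tau$ is nondecreasing. The first theorem characterizes the valid discount functions.

**Theorem 1.** *Let $\underline g=\liminf_{\tau\to\infty}g(\tau)/(\sqrt\tau\log\log\tau)$.*

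*(a) If $\underline g>0$, then $G_g$ is almost surely finite and $G_{n,g}\stackrel d\to G_g$ for every process satisfying Assumption 1.*

*(b) If $\underline g=0$, there is a rate for which $P_0(G_{n,g}=\infty)=1$ for every $n$.*

**Remark 1.** The Brownian functional $G_g$ is already finite when $g(\tau)$ is of order $\sqrt{\tau\log\log\tau}$. For $g(\tau)$ of order $\sqrt\tau(\log\log\tau)^\beta$ with $1/2\le\beta<1$, one can therefore simulate finite critical values, but they are invalid under Assumption 1. By part (b), no finite critical value repairs this, even one that depends on $n$.

The corresponding statement for partial sums is as follows.

**Theorem 2.** *Every bounded, centered, strictly stationary sequence in a separable Hilbert space with $\rho(m)\to0$ has partial sums of norm $o(\sqrt k\log\log k)$ almost surely. Conversely, for every positive sequence $b_k=o(\sqrt k\log\log k)$, there is a rate for which $\limsup_k\|S_k\|/b_k=\infty$ almost surely under $P_0$.*

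We next let the scaled change time diverge.

**Theorem 3.**

*(a) Suppose Assumption 2 holds. Then $G_{n,g}\stackrel p\to\infty$ whenever*
$$\frac{\sqrt{k^*}\,(|\theta_\Delta|+\|\Delta\|^2)}{g(2r_0)/\sqrt{r_0}}\to\infty.$$

*(b) Let $R_n\to\infty$ and $a_n>0$. Suppose the rate satisfies*
$$\varphi(6nR_n)\{a_n^2+\varphi(6nR_n)\}=o\{(\log\log R_n)^2\}.\tag{3}$$
*For large $n$, there are finite families $\mathcal A_n$ of alternatives $P^-_{k^*,\delta}$, with $\sqrt{R_n}\le r_0\le R_n$ and $\sqrt{k^*}\|\Delta\|\ge a_n$, such that*
$$\min_{P\in\mathcal A_n}P(E)\le P_0(E)+o(1)\tag{4}$$
*uniformly over all events $E$ determined by the entire stream $X_1,X_2,\dots$ and independent randomization.*

*(c) If $R_n\to\infty$ and $a_n=o(\log\log R_n)$, some rate satisfies (3). For this rate, every procedure of asymptotic level $\gamma$ has $\limsup_n\min_{P\in\mathcal A_n}P(\hat k_n<\infty)\le\gamma$.*

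Take $g(\tau)=\sqrt\tau\log\log(e^e\tau)$, which is valid by Theorem 1. By part (a), it detects changes with $|\theta_\Delta|\ge c\|\Delta\|$ as soon as $\sqrt{k^*}\|\Delta\|/\log\log(e^er_0)\to\infty$. The alternatives in $\mathcal A_n$ have this alignment, so part (c) shows that the order is optimal. Section 3.2 removes the alignment condition.

**Remark 2.** Condition (3) goes beyond the Gaussian order $\sqrt{\log\log R_n}$ only for slowly decaying rates. This is consistent with the law of the iterated logarithm of Shao (1993). The delay bound in Section 3.3 exceeds its independent-data counterpart under much faster rates as well.

## 3 Detection Delay

### 3.1 Split-Location Weights

Define
$$\ell(\tau,r)=\log\frac{e\tau}{\tau-r}+\log\log(e\tau)\ \ge1.$$
The first term measures the number of locations scanned at a given scale, as in Dümbgen and Spokoiny (2001). The second measures the number of scales passed since training.

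**Theorem 4.**

*(a) Let $T\le\infty$, and suppose $v(\tau,r)\sqrt{\tau-r}\,\ell(\tau,r)\to0$ as $\ell(\tau,r)\to\infty$. Then $G[v]$ is almost surely finite, and $G_n[v]\stackrel d\to G[v]$ under Assumption 1. For $T<\infty$, this covers $G_n^w$ whenever $\sqrt x\log(1/x)w(x)\to0$ as $x\downarrow0$.*

*(b) Let $T<\infty$, and suppose $\sqrt x\log(1/x)w(x)\to\infty$ as $x\downarrow0$. Then there is a rate for which $G_n^w\stackrel p\to\infty$ under $P_0$.*

**Remark 3.** ZKS anticipate that the weights $w(x)=x^{-\beta}$, $0<\beta<1/2$, require faster mixing. Part (a) shows that Assumption 1 suffices for all of them.

### 3.2 Power Enhancement

To cover all change directions, we add a screening rule in the spirit of Fan et al. (2015) and ZKS. Let $h:[1,\infty)\to(0,\infty)$ be continuous and nondecreasing with $h(y)/y\to\infty$, and let $0\le\lambda_n\to\infty$. Take $v=1/\{\sqrt{\tau-r}\,h(\ell)\}$, and let $c_\gamma$ be the $(1-\gamma)$-quantile of $G[v]$. Define $\hat k_n^{\rm PE}$ as the first $k\le Tn$ such that, for some $n<s<k$,
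$$\frac{|T_{k,n}(s)|}{\sqrt{W_n}}>c_\gamma\sqrt{\frac{k-s}n}\,h(\ell)\qquad\text{or}\qquad\|C_{k,n}(s)\|>\sqrt{\frac{k-s}n}\,h(\ell+\lambda_n),\tag{5}$$
where $\ell=\ell(k/n,s/n)$. Both conditions can be evaluated from pairwise distances, and neither involves a mixing coefficient or a long-run variance.

**Theorem 5.**

*(a) Under Assumption 1, $P(\hat k_n^{\rm PE}<\infty)\to\gamma$.*

*(b) Under Assumption 2, $P(\hat k_n^{\rm PE}\le k^*+D)\to1$, uniformly over alternatives and integers $1\le D\le k^*$ with $k^*+D\le Tn$ and*
$$\sqrt D\,\|\Delta\|\ge4h(\ell^*+\lambda_n),\qquad \ell^*=\ell\Big(\frac{k^*+D}n,\frac{k^*}n\Big).\tag{6}$$

*(c) Given $\ell_n\ge1$ and $a_n$ with $a_n/\ell_n\to\infty$, one can choose $h$ and $\lambda_n$ so that, for large $n$, (6) holds whenever $\sqrt D\|\Delta\|\ge a_n$ and $\ell^*\le\ell_n$.*

For late changes, take $T=\infty$ and $D=k^*\le nR_n$. Then $\ell^*=O(\log\log R_n)$, which matches Theorem 3(c) in every direction.

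For a fixed change and $T<\infty$, we have $\ell^*=O(\log n)$. Any prescribed delay $D_n\le n$ with $D_n/\log^2n\to\infty$ is thus attained, provided $k^*+D_n\le Tn$. If the pre-change process is fixed and satisfies Assumption 1, parts (a) and (b) give
$$P(k^*<\hat k_n^{\rm PE}\le k^*+D_n)\ge1-\gamma-o(1).$$

### 3.3 A Lower Bound for All Procedures

The next theorem bounds the same probability of a timely alarm. It needs no level constraint, and the procedure may know both $P_0$ and $\delta_n$.

**Theorem 6.** *Let $\delta_n\in(0,1]$, let $D_n\to\infty$ be integers, and let $\mathcal K_n$ be finite sets of change times with $|\mathcal K_n|/D_n\to\infty$. Suppose the rate satisfies*
$$\varphi(12D_n)\{\delta_n^2D_n+\varphi(12D_n)\}=o\{\log^2(|\mathcal K_n|/D_n)\}.\tag{7}$$
*Then, uniformly over all procedures,*
$$\frac1{|\mathcal K_n|}\sum_{k\in\mathcal K_n}P^+_{k,\delta_n}(k<\hat k_n\le k+D_n)\to0.$$
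*A rate satisfying (7) exists whenever $\delta_n\sqrt{D_n}=o\{\log(|\mathcal K_n|/D_n)\}$.*

For a fixed $\delta$ and $\mathcal K_n=(n,Tn)\cap\mathbb Z$ with $T<\infty$, Theorem 6 rules out the following delays.

| Condition added to Assumption 1 | Delays unattainable in the worst case |
|---|---|
| none | $o(\log^2n)$ |
| $\rho(m)\le m^{-A}$, for a fixed $A>0$ | $o(\log^2n/\log\log n)$ |
| $\rho(m)\le\exp(-m^\beta)$, for a fixed $\beta\in(0,1]$ | $o\{(\log n)^{2/(1+\beta)}\}$ |

## 4 Conclusion

Under the assumption of ZKS, the worst-case cost of scanning over locations and scales is $\ell$ rather than the Gaussian $\sqrt\ell$. This gives the critical discount $\sqrt\tau\log\log\tau$, the late-change boundary $\log\log R_n/\sqrt{k^*}$, and the delay boundary $\log^2n$. A pivotal, distance-based procedure can be tuned to any prescribed sequence above the last two boundaries, and no procedure succeeds below them.

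Two matters remain open. We do not determine the attainable power exactly at these two boundaries. Also, our upper bounds make no use of a mixing rate, so under polynomial mixing a factor $\log\log n$ separates the upper and lower bounds on the delay.

## Supplementary Material

We use the bounded-differences, Efron–Stein and Gaussian Poincaré inequalities; see Boucheron et al. (2013). We also use the following elementary fact.

**(F)** If $y_n\to\infty$ and $z_n\to\infty$, there is a continuous, nondecreasing, unbounded function $\omega\ge1$ with $\omega(y_n)=o(z_n)$.

Indeed, $y\mapsto\inf\{\sqrt{z_n}:y_n\ge y\}$ is nondecreasing and unbounded, and $\omega$ can be taken below it for large $y$. Any such $\omega$ can serve as $\varphi$, by setting $\bar\rho=e^{1-\omega}$.

### S.1 Fluctuation Bounds

Call a finite family of centered Hilbert-space variables $\xi_1,\dots,\xi_N$ *$r$-interlaced* if any two disjoint subfamilies have maximal correlation at most $r$. We use the random-partition device of Bradley (1992) and Bryc and Smoleński (1993). For a subset $I$ with complement $J$, put
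$$S_I=\sum_{i\in I}\xi_i,\qquad S=S_I+S_J,\qquad R=S_I-S_J.$$
If $I$ is uniformly distributed and independent of the family, then $R$ is a Rademacher sum.

For fixed $I$, expansion in an orthonormal basis gives $2|\mathbb E\langle S_I,S_J\rangle|\le r(\mathbb E\|S_I\|^2+\mathbb E\|S_J\|^2)$. Hence $\mathbb E\|S\|^2-\mathbb E\|R\|^2\le r(\mathbb E\|S\|^2+\mathbb E\|R\|^2)$. Averaging over $I$ gives Bradley's bound
$$\mathbb E\|S\|^2\le3\sum_i\mathbb E\|\xi_i\|^2\qquad(r\le1/2).\tag{S1}$$
For a centered stationary sequence with $\rho(m_0)\le1/2$, splitting into residue classes modulo $m_0$ yields
$$\mathbb E\|\xi_1+\dots+\xi_L\|^2\le3m_0L\,\mathbb E\|\xi_1\|^2.\tag{S2}$$

**Lemma S1.** *Let $a>0$ and $r(a)=e^{-2a-a^2/2}/6$. If the family is $r(a)$-interlaced and $\sum_i\mathbb E\|\xi_i\|^2\le1$, then for $x>0$,*
$$P(\|S\|>x)\le C_a(e^{-ax}+\pi),\qquad\pi=P\Big(\sum_i\|\xi_i\|^2>1\Big).$$

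*Proof.* Write $r=r(a)$, $\Theta=e^{a\min(\|S\|,x)}$ and $A_I=e^{(a/2)\min(2\|S_I\|,x)}$. Since $2S_I=S+R$ and $2S_J=S-R$,
$$A_IA_J\ge\Theta e^{-a\|R\|},\qquad A_I^2\le\Theta e^{a\|R\|}.$$
On $\{\sum_i\|\xi_i\|^2\le1\}$, the average of $\|R\|$ over $I$ is at most one. By bounded differences, the average of $e^{a\|R\|}$ is then at most $e^{a+a^2/2}$. Both $\Theta$ and $A_I^2$ are always at most $e^{ax}$. With $I$ random, these facts and Jensen's inequality give
$$\mathbb EA_IA_J\ge e^{-a}(\mathbb E\Theta-e^{ax}\pi),\qquad\mathbb EA_I^2\le e^{a+a^2/2}\mathbb E\Theta+e^{ax}\pi.\tag{S3}$$

Now fix $I$ and let $y=\sqrt{3/r}$. By (S1), $P(\|S_I\|>y)\le r$. Thus $\mathbb EA_I\le e^{ay}+(r\mathbb EA_I^2)^{1/2}$, and likewise for $J$. The correlation bound gives
$$\mathbb EA_IA_J\le\mathbb EA_I\,\mathbb EA_J+\tfrac r2(\mathbb EA_I^2+\mathbb EA_J^2)\le2e^{2ay}+\tfrac{3r}2(\mathbb EA_I^2+\mathbb EA_J^2).$$
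Average over $I$ and insert (S3). Since $3re^{a+a^2/2}=e^{-a}/2$, we obtain $\mathbb E\Theta\le C_a(1+e^{ax}\pi)$. Markov's inequality completes the proof. ∎

**Lemma S2.** *Let $S_L$ be the partial sums of a bounded, centered, stationary sequence with $\rho(m)\to0$. For all $L\ge1$ and $x,a>0$,*
$$P(\|S_L\|>x\sqrt L)\le Ce^{-cx},\tag{S4}$$
$$P\Big(\max_{k\le L}\|S_k\|>x\sqrt L\Big)\le C_a(e^{-ax}+L^{-1}).\tag{S5}$$
*The constants may depend on the process.*

*Proof.* Rescale so that the summands have norm at most one. Choose $m$ with $\rho(m)\le r(1)$. Apply Lemma S1 to each residue class modulo $m$, divided by $\sqrt L$. Here $\pi=0$, and (S4) follows.

By (S2), $\mathbb E\|S_L\|^2\le\kappa L$ for some $\kappa\ge1$ and all $L$. Given $a$, choose a new $m$ with $\rho(m)\le r(3a\sqrt{2\kappa})$. Cut $\{1,\dots,L\}$ into blocks of length $m$ and a shorter remainder. Let $\eta_i$ be the sums over the odd-numbered blocks, so that $\sum_i\mathbb E\|\eta_i\|^2\le\kappa L$. The real sequence $\|\eta_i\|^2-\mathbb E\|\eta_i\|^2$ is bounded, stationary and interlaced mixing. Applying (S4) to it gives
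$$P\Big(\sum_i\|\eta_i\|^2>2\kappa L\Big)\le C_ae^{-c_a\sqrt L}.$$
Apply Lemma S1 to $\eta_i/\sqrt{2\kappa L}$, and treat the even blocks in the same way. The remainder has norm at most $m$ and affects only the constant. We obtain
$$P(\|S_L\|>x\sqrt L)\le C_a\big(e^{-ax}+e^{-c_a\sqrt L}\big).\tag{S6}$$

For the maximum, let $a\ge1$ and $L\le2^p<2L$. Each interval $(0,k]$ with $k\le L$ is a union of dyadic intervals of distinct lengths $2^{p-i}$. Those with $i>p/2$ contribute at most $2^{p/2+1}$ in total. By (S6), outside an event of probability at most
$$\sum_{i\le p/2}2^iC_a\big(e^{-a(x+i)}+e^{-c_a2^{p/4}}\big)\le C_a'(e^{-ax}+L^{-1}),$$
every dyadic interval with $i\le p/2$ contributes at most $(x+i)2^{(p-i)/2}$. The maximum is then at most $C(x+1)\sqrt L$, with $C$ absolute. Since $a$ is arbitrary, (S5) follows. ∎

**Lemma S3.** *Under the conditions of Lemma S2, for every $\epsilon>0$,*
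$$\lim_{A\to\infty}\sup_{n\ge1}P\Big(\sup_{k\ge An}\frac{\max_{s\le k}\|S_s\|}{\sqrt k\log\log(k/n)}>\epsilon\Big)=0.\tag{S7}$$
*Moreover,*
$$\Lambda_n:=\sup_{k\ge n}\max_{0\le s<k}\frac{\|S_k-S_s\|}{\sqrt{k-s}\,\ell(k/n,s/n)}=O_p(1).\tag{S8}$$

*Proof.* Apply (S5) to the range $2^{j-1}n<k\le2^jn$, with $a$ large in terms of $\epsilon$. For large $j$, this range contributes probability at most $C(j^{-2}+2^{-j})$. Summation gives (S7).

For (S8), let $n\le2^p<2n$. For $j\ge0$ and $0\le i\le p+j$, consider the $2^i$ dyadic subintervals of $(0,2^{p+j}]$ of length $2^{p+j-i}$. By (S4), all their sums have norm at most $x\{1+i+\log(1+j)\}2^{(p+j-i)/2}$, except with probability at most
$$C\sum_{i,j\ge0}2^ie^{-cx\{1+i+\log(1+j)\}}.$$
This bound does not depend on $n$ and tends to zero as $x\to\infty$.

Given $(s,k]$, take the least $j$ with $k\le2^{p+j}$, so that $j\le1+\log_2(k/n)$. Decompose $(s,k]$ into dyadic intervals, at most two of each length. Their indices satisfy $i\ge i_0$, where $i_0\le2+\log_2\{k/(k-s)\}$ is the least index whose length is at most $k-s$. Summing over $i\ge i_0$ gives $\|S_k-S_s\|\le Cx\sqrt{k-s}\,\ell(k/n,s/n)$. ∎

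Taking $n=1$ in (S7) proves the first statement of Theorem 2.

### S.2 Proofs of the Upper Bounds

**Proof of Theorems 1(a) and 4(a).** Put $\sigma^2=\langle Q\mu,\mu\rangle$. By (1), $U_k/k\to\mu$ in probability uniformly over $n\le k\le An$. Consequently, $T_{\lfloor n\tau\rfloor,n}(\lfloor nr\rfloor)$ converges weakly, in the supremum norm over $1\le r\le\tau\le A$, to $\sigma\{B(r)-(r/\tau)B(\tau)\}$. Jointly, $W_n$ converges to $\sigma^2\int_0^1\{B(u)-uB(1)\}^2du$. In particular, $1/W_n=O_p(1)$.

Under the null,
$$|T_{k,n}(s)|\le\|C_{k,n}(s)\|=n^{-1/2}\Big\|\frac{k-s}kS_k-(S_k-S_s)\Big\|.$$
With $\tau=k/n$ and $r=s/n$, this gives
$$\|C_{k,n}(s)\|\le2n^{-1/2}\max_{t\le k}\|S_t\|,\qquad\|C_{k,n}(s)\|\le2\Lambda_n\sqrt{\tau-r}\,\ell(\tau,r).\tag{S9}$$

For Theorem 1(a), truncate the statistic to $\tau\le A$. For Theorem 4(a), multiply $v$ by $\min\{1,(A+1-\ell)_+\}$, which gives a continuous weight with compact support away from the diagonal. In either case, the truncated statistic converges to the truncated Brownian functional. By (S7)–(S9), the truncation error tends to zero in probability as $n\to\infty$ and then $A\to\infty$.

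The full statistics are therefore tight. The truncated Brownian functionals are then tight uniformly in $A$, and they increase to the full functional, which must be finite. Theorem 3.2 of Billingsley (1999), on interchanging truncation and weak convergence, completes the proof. ∎

Under Assumption 2, let $k=k^*+D$ with $1\le D\le k^*$. Applying (S2) to each regime gives
$$\sqrt{n/D}\;C_{k,n}(k^*)=-\frac{k^*}k\sqrt D\,\Delta+O_{L^2}(1),\tag{S10}$$
$$\sqrt{n/D}\;T_{k,n}(k^*)=-\frac{k^*}k\sqrt D\Big(\theta_\Delta+\frac Dk\|\Delta\|^2\Big)+O_{L^2}(1).\tag{S11}$$
For (S11) we also used $U_k/k=\mu_1+(D/k)\Delta+O_{L^2}(k^{-1/2})$, $\|U_k/k\|\le1$ and $\|\Delta\|\le2$. Similarly, $\mathbb EW_n\le C$. These bounds hold for every $n$, with constants depending only on $m_0$.

**Proof of Theorem 3(a).** For $k^*\ge3$, the values of $D/k$ at $D=k^*$ and at $D=\lceil k^*/2\rceil$ differ by at least $1/10$. For one of them, therefore, $|\theta_\Delta+(D/k)\|\Delta\|^2|\ge c(|\theta_\Delta|+\|\Delta\|^2)$. The claim follows from (S11), since $W_n=O_p(1)$, $g(k/n)\le g(2r_0)$ and $g(2r_0)/\sqrt{r_0}\ge g(1)$. ∎

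**Proof of Theorem 5.** The numerator of $G[v]$ is positive, finite and independent of the Brownian bridge on $[0,1]$. The denominator has a continuous law, and hence so does $G[v]$. By Theorem 4(a), the first condition in (5) has limiting null probability $\gamma$. By (S9), the second condition requires $2\Lambda_n>\inf_{y\ge1+\lambda_n}h(y)/y$, whose probability tends to zero. This proves (a).

Under (6), the deterministic term in (S10) has norm at least $2h(\ell^*+\lambda_n)$. By Chebyshev's inequality, the second condition in (5) holds at $s=k^*$ and $k=k^*+D$, except with probability at most $C/h(1+\lambda_n)^2$. This proves (b).

For (c), let $\lambda_n=(a_n/\ell_n)^{1/2}$ and $y_n=\ell_n+\lambda_n$. Both $y_n$ and $a_n/y_n$ diverge. By (F), we may take $h(y)=y\omega(y)$ with $\omega(y_n)=o(a_n/y_n)$. ∎

### S.3 Proof of Proposition 1

Active sites of one level have disjoint supports. Hence $\mathbb E|H_t^{(j)}|^3\le Cu_j^3q_jL_j^{-3/2}\le CL_j^{-3/2}$. The series for $H$ converges almost surely and in $L^3$, and $H^{>J}=\sum_{j>J}H^{(j)}$ satisfies
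$$\mathbb E|H_t^{>J}|^3\le C2^{-3J/2}.\tag{S12}$$
The levels are independent and stationary. They are centered because each $\psi_b$ sums to zero. The variable $H_t^{(j)}$ uses only marks with positions in $(t-2L_j,t+L_j)$. Thus the restrictions of $H^{\le J}=H-H^{>J}$ to sets at distance at least $3L_J$ are independent.

The main step is a variance inequality that holds for all coarse levels together. It is a counterpart, for our discrete marks, of the known link between Poincaré inequalities and maximal correlation through Gaussian noise; see Klartag and Ordentlich (2025).

**Lemma S4.** *Let $F$ be a bounded measurable or linear function of finitely many coordinates. Put $\bar F(y)=\mathbb EF(y+Z)$ and $\nu(y)=\operatorname{Var}F(y+Z)$. For every $J\ge0$,*
$$\operatorname{Var}\bar F(H^{>J})\le K\varepsilon_{J+1}\,\mathbb E\nu(H^{>J}).$$

*Proof.* All sites below have level greater than $J$, and $j$ denotes the level of $b$. Note that $q_j\le1/16$. Regard $\Phi=\bar F(H^{>J})$ as a function of the marks $M$. Let $M^b$ be $M$ with the mark at $b$ set to zero, and put
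$$\partial_b=\Phi(M)-\Phi(M^b),\qquad\Gamma_b(M)=\mathbb 1\{b\text{ active}\}\,\partial_b^2.$$
The Efron–Stein inequality gives $\operatorname{Var}\Phi\le\sum_b\mathbb E\partial_b^2$.

*Step 1: reduction to active sites.* Suppose $M_b\ge1$ and $b$ is not free. The active set of $M$ is obtained from that of $M^b$ by deleting the active neighbors of $b$. There are at most two of these, say $c$ and $c'$. Setting the mark of an active site to zero changes the activity of no other site. We may therefore delete them one at a time, which gives
$$\partial_b^2\le2\Gamma_c(M^b)+2\Gamma_{c'}(M^{bc}).$$
Here $M_b,M_c\ge1$, and terms for absent neighbors are omitted.

For any nonnegative function $\Gamma$ of the marks, independence gives
$$\mathbb E[\mathbb 1\{M_b\ge1\}\Gamma(M^b)]=\frac{q_j/L_j}{1-q_j/L_j}\,\mathbb E[\mathbb 1\{M_b=0\}\Gamma(M)]\le\frac{2q_j}{L_j}\mathbb E\Gamma.$$
Sum the preceding bound on $\partial_b^2$ over all possible $b,c,c'$. Apply the last inequality once to the first term and twice to the second. Each site has fewer than $2L_j$ neighbors, so each $\mathbb E\Gamma_c$ receives a total coefficient of at most $8q_j+32q_j^2\le1$. Hence $\operatorname{Var}\Phi\le2\sum_b\mathbb E\Gamma_b$.

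*Step 2: reduction to unit increments.* Fix the other marks so that $b$ is free. Let $\Phi_i$ be the value of $\Phi$ at $M_b=i$, and let $p_i=P(M_b=i)$. By the Cauchy–Schwarz inequality,
$$(\Phi_i-\Phi_0)^2\le\sum_{l=0}^{i-1}2^{i-l}(\Phi_{l+1}-\Phi_l)^2.$$
Since $p_{i+1}=q_jp_i$ for $i\ge1$, it follows that
$$\sum_{i\ge1}p_i(\Phi_i-\Phi_0)^2\le4\sum_{l\ge0}p_{l+1}(\Phi_{l+1}-\Phi_l)^2.$$
Also $p_1\le(q_j/L_j)p_0$. Set $\omega_b=1$ if $b$ is active and $\omega_b=1/L_j$ otherwise. Raising the mark of a free site by one adds $u_j\psi_b$ to the signal, so
$$\operatorname{Var}\Phi\le8\,\mathbb E\sum_bq_j\omega_b\{\bar F(H^{>J}+u_j\psi_b)-\bar F(H^{>J})\}^2.\tag{S13}$$

*Step 3: almost orthogonality across levels.* Fix the marks and write $y=H^{>J}$. With $N_b=\exp(u_j\langle Z,\psi_b\rangle-u_j^2/2)-1$, the Gaussian shift formula gives
$$\bar F(y+u_j\psi_b)-\bar F(y)=\mathbb E[\{F(y+Z)-\bar F(y)\}N_b].$$
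For a site $c$ of level $l$,
$$|\mathbb EN_bN_c|=\big|e^{u_ju_l\langle\psi_b,\psi_c\rangle}-1\big|\le e^{u_ju_l}|\langle\psi_b,\psi_c\rangle|\le(\varepsilon_j\varepsilon_l)^{-1/2}|\langle\psi_b,\psi_c\rangle|.$$
The Gram matrix of the variables $\sqrt{q_j\omega_b}\,N_b$ is thus bounded entrywise, in absolute value, by $\varepsilon_{J+1}\sqrt{\omega_b\omega_c}\,|\langle\psi_b,\psi_c\rangle|$.

Any $L_j$ consecutive sites of level $j$ have total $\omega$-weight at most two. If $j\le l$, then $|\langle\psi_b,\psi_c\rangle|\le2^{-(l-j)/2}$. The inner product vanishes unless the support of $\psi_b$ straddles one of the three jumps of $\psi_c$. For fixed $c$, the relevant sites of level $j$ therefore have total weight at most six. For fixed $b$, those of level $l$ have total weight at most four. Consequently, for every site $b$,
$$\sum_c\omega_c|\langle\psi_b,\psi_c\rangle|\le6\sum_{l\in\mathbb Z}2^{-|l-j|/2}\le36.$$
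Schur's test, with test vector $(\sqrt{\omega_b})$, bounds the operator norm of the Gram matrix by $36\varepsilon_{J+1}$. By duality, the sum in (S13) is at most $36\varepsilon_{J+1}\nu(y)$. Since $8\cdot36=K$, the lemma follows. ∎

**Spectral densities.** For linear $F$, Lemma S4 states that $\operatorname{Var}(\sum_ta_tH_t^{>J})\le K\varepsilon_{J+1}\sum_ta_t^2$. Hence $H^{>J}$ has a spectral density $f_{>J}\le K\varepsilon_{J+1}$. In particular, $V$ is well defined and $\zeta$ is serially uncorrelated.

**Interlaced mixing.** Fix $J\ge0$. The spectral density $f_{\le J}=f_H-f_{>J}$ of $H^{\le J}$ is a trigonometric polynomial of degree less than $3\cdot2^J$. Represent $V=V'+V''$, with independent Gaussian summands having the nonnegative spectral densities
$$2K\varepsilon_1-K\varepsilon_{J+1}-f_{\le J}\qquad\text{and}\qquad K\varepsilon_{J+1}-f_{>J}.$$
Write $\zeta=Z+\zeta'+\zeta''$, where $\zeta'=V'+H^{\le J}$ and $\zeta''=V''+H^{>J}$. Conditionally on $\zeta''$, the restrictions of $\zeta$ to two sets at distance at least $3\cdot2^J$ are independent. For $J=0$, disjointness suffices.

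Let $F$ be a bounded function of finitely many coordinates. Since $\nabla\bar F(y)=\operatorname{Cov}\{F(y+Z),Z\}$, Bessel's inequality gives $\|\nabla\bar F(y)\|^2\le\nu(y)$. Decompose the variance of $\bar F(\zeta'')$ by conditioning on $V''$. Use Lemma S4 for the conditional variance. For the variance of the conditional mean, use the Gaussian Poincaré inequality, noting that the covariance matrices of $V''$ have norm at most $K\varepsilon_{J+1}$. This gives
$$\operatorname{Var}\bar F(\zeta'')\le2K\varepsilon_{J+1}\mathbb E\nu(\zeta'')\le2K\varepsilon_{J+1}\operatorname{Var}F(\zeta''+Z).$$
Apply this to $y\mapsto\mathbb EF(y+\zeta')$ in place of $F$. Conditional expectation reduces variance, so
$$\operatorname{Var}\mathbb E\{F(\zeta)\mid\zeta''\}\le2K\varepsilon_{J+1}\operatorname{Var}F(\zeta).$$

For functions of two separated sets, the covariance equals that of their conditional means. Their correlation is thus at most $2K\varepsilon_{J+1}=\bar\rho(3L_{J+1})$. Bounded functions of finitely many coordinates are dense in the relevant $L^2$ spaces, so the same bound holds for the maximal correlation. Taking $J=0$ for $m<6$, and $3L_J\le m<3L_{J+1}$ otherwise, gives $\rho(m)\le\bar\rho(m)$.

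**Pairs of observations.** Let $m\ge6$ and $3L_J\le m<6L_J$. For Borel sets $E_0,E_1$, define
$$\Psi(x,x')=P(x+Z_0+H_0^{\le J}\in E_0)\,P(x'+Z_m+H_m^{\le J}\in E_1).$$
Gaussian smoothing bounds the third derivatives of $\Psi$ by an absolute constant. Put $\mathbf V=(V_0,V_m)$ and $\mathbf H=(H_0^{>J},H_m^{>J})$. Let $\mathbf V^*$ and $\mathbf H^*$ be independent vectors with the same marginals as these, but with independent coordinates. Then
$$P(\zeta_0\in E_0,\zeta_m\in E_1)-P(\zeta_0\in E_0)P(\zeta_m\in E_1)=\mathbb E\Psi(\mathbf V+\mathbf H)-\mathbb E\Psi(\mathbf V^*+\mathbf H^*).$$
Replace $\mathbf H$ and $\mathbf H^*$ by centered Gaussian vectors with their respective covariance matrices. By Taylor's formula and (S12), the error is $O(m^{-3/2})$. After the replacement, the two arguments of $\Psi$ have the same Gaussian law, because
$$\operatorname{Cov}(V_0,V_m)=-\operatorname{Cov}(H_0,H_m)=-\operatorname{Cov}(H_0^{>J},H_m^{>J}).$$
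Thus $\alpha_{1,1}(m)\le Cm^{-3/2}$, and Assumption 1 holds with $\beta=3/4$ once nondegeneracy is checked.

**Nondegeneracy.** Let $y_0,y_1$ be the unit features of $x_0,x_1$, and let $\mathbf e=y_1-y_0\ne0$. A marginal law giving probability $p$ to $x_1$ has mean $y_0+p\mathbf e$, and
$$\langle y_0+p\mathbf e,\mathbf e\rangle=(p-1/2)\|\mathbf e\|^2.\tag{S14}$$
The indicators $\mathbb 1\{\zeta_t>z_0\}$ are conditionally independent given $H+V$. Their long-run variance $\sigma_0^2$ is therefore at least $\mathbb E\operatorname{Var}(\mathbb 1\{\zeta_0>z_0\}\mid H+V)>0$. Since $Q=\sigma_0^2\,\mathbf e\otimes\mathbf e$ and $p=1/4$, (S14) gives $\langle Q\mu,\mu\rangle>0$. ∎

### S.4 Proofs of the Lower Bounds

For a site $b$ of level $j$ and $i\ge0$, let $A_{b,i}=\{b\text{ is free},\ M_b=i\}$. Then
$$P(A_{b,0})\ge1-2q_j,\qquad P(A_{b,i})\ge q_j^i/(2L_j)\quad(i\ge1).\tag{S15}$$
Changing the mark of a free site leaves the activity of all other sites unchanged. The law of $\zeta$ given $A_{b,i}$ is therefore that of $\zeta+iu_j\psi_b$ given $A_{b,0}$. It follows that
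$$d_{\rm TV}\big\{\mathcal L(\zeta\mid A_{b,i}),\ \mathcal L(\zeta+iu_j\psi_b)\big\}\le2q_j.\tag{S16}$$

**Proof of Theorem 3(b) and (c).** We use the standard second-moment argument for a mixture of alternatives, applied to the marks. Write $R=R_n$ and $a=C_0a_n$, with $C_0$ chosen below. Let $\mathcal J$ be the set of levels with $4n\sqrt R\le L_j\le2nR$, so that $|\mathcal J|\ge\frac12\log_2R-2$. For $j\in\mathcal J$, put
$$i_j=\lceil a/u_j\rceil,\qquad\delta_j=i_ju_j/\sqrt{L_j}.$$
Let $\mathcal A_n$ consist of the laws $P^-_{k,\delta_j}$ with $j\in\mathcal J$ and $L_j/4<k\le L_j/2$. Their change times lie in $[n\sqrt R,nR]$.

Since $u_j^2\le C\varphi(6nR)$, condition (3) gives $\max_j\delta_j\to0$ and, uniformly in $j\in\mathcal J$,
$$q_j^{i_j}\ge\exp(-2au_j-2u_j^2)=(\log R)^{-o(1)}.\tag{S17}$$
Also $\delta_j\sqrt k\ge a/2$. A sufficiently large $C_0$ thus ensures $\sqrt k\|\Delta\|\ge a_n$.

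For such $j$ and $k$, consider the site $b=(j,k-L_j)$. At the observed times $t\ge1$,
$$i_ju_j\psi_b(t)=-\delta_j\mathbb 1\{t\le k\}.$$
By (S16), the law of the entire observed stream given $A_{b,i_j}$ is within $2q_j$ of $P^-_{k,\delta_j}$.

For fixed $j$, these $L_j/4$ events have equal probability. They are disjoint because their sites are mutual neighbors. By (S15), their union $A_j$ has probability at least $q_j^{i_j}/8$. The events $A_j$ are independent across levels. The mixture $|\mathcal J|^{-1}\sum_jP(\cdot\mid A_j)$ has density
$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\frac{\mathbb 1_{A_j}}{P(A_j)}.$$
This density has mean one and variance at most $8/(|\mathcal J|\min_jq_j^{i_j})$, which tends to zero by (S17). Since $\max_{j\in\mathcal J}q_j\to0$, the total variation distance between $P_0$ and a mixture of the laws in $\mathcal A_n$ tends to zero. This proves (4).

For (c), use (F) to choose $\varphi$ with
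$$\varphi(6nR_n)=o\big[\min\{(\log\log R_n/a_n)^2,\ \log\log R_n\}\big],$$
and take $E=\{\hat k_n<\infty\}$ in (4). ∎

The argument used only $R\to\infty$, and not $n\to\infty$. With $n$ replaced by one, it gives the following statement.

**(M)** If $R_i\to\infty$ and $0<a_i=o(\log\log R_i)$, there are a rate and finite families $\mathcal A_i$ of laws $P^-_{k,\delta}$, with $\sqrt{R_i}\le k\le R_i$ and $\sqrt k\|\Delta\|\ge a_i$, such that every fixed event $E$ with $\min_{P\in\mathcal A_i}P(E)\to1$ has $P_0(E)=1$.

**Proof of Theorem 1(b).** Since $\underline g=0$, we can choose $R_i\to\infty$ and $a_i\to\infty$ with
$$g(2R_i)/\sqrt{R_i}=o(a_i),\qquad a_i=o(\log\log R_i).$$
Take the rate from (M), and fix $n$. Under each law in $\mathcal A_i$, both regimes give $x_1$ probability at most $1/4$. By (S14), both $|\theta_\Delta|$ and $|\theta_\Delta+\|\Delta\|^2/2|$ are at least $\|\mathbf e\|\|\Delta\|/4$.

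For large $i$, the change time $k$ exceeds $n$. By (S11) with $D=k$, we have $|T_{2k,n}(k)|\ge ca_i\sqrt{k/n}$ with probability tending to one, uniformly over $\mathcal A_i$. Monotonicity of $g(\tau)/\sqrt\tau$ gives
$$g(2k/n)\le\sqrt{k/n}\;g(2R_i)/\sqrt{R_i}.$$
For each $z>0$, (M) therefore applies to the event $\{\sup_{k>n}|T_{2k,n}(k)|/g(2k/n)>z\}$. This supremum is thus infinite $P_0$-almost surely. Since $W_n$ is finite, so that it cannot offset the supremum, $G_{n,g}=\infty$. ∎

**Proof of the converse in Theorem 2.** Take $R_i=i$. Choose $a_i\to\infty$ with $a_i=o(\log\log i)$ and $\max_{\sqrt i\le k\le i}b_k/\sqrt k=o(a_i)$. Take the rate from (M), and let $\mu$ be the mean under $P_0$. Under $P^-_{k,\delta}\in\mathcal A_i$, the first $k$ features have mean $\mu-\Delta$. By (S2), $\|U_k-k\mu\|\ge a_i\sqrt k/2$ with probability tending to one, uniformly over $\mathcal A_i$. Apply (M) to $\{\sup_{k\ge k_0}\|U_k-k\mu\|/b_k>z\}$ for all positive integers $k_0$ and $z$. ∎

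**Proof of Theorem 6.** As in Lai (1998), we compare the probability of a timely alarm with that of an alarm in the same window under the null. Drop the index $n$. Choose $j$ with $2D\le L_j<4D$, and put $x=\delta\sqrt{L_j}$ and $i=\lceil x/u_j\rceil$. For $k\in\mathcal K$, let $b=(j,k)$ and $E_k=\{k<\hat k\le k+D\}$. We regard $E_k$ as an event about the latent path and any independent randomization.

The event $E_k$ involves only times $t\le k+D$, and at these times $\delta\mathbb 1\{t>k\}=x\psi_b(t)$. Shifting $Z$ by $(x-iu_j)\psi_b$ has a likelihood ratio with second moment at most $e^{u_j^2}$. The Cauchy–Schwarz inequality and (S16) give
$$P^+_{k,\delta}(E_k)^2\le e^{u_j^2}P(\zeta+iu_j\psi_b\in E_k)\le e^{u_j^2}\{2q_j+P(E_k\mid A_{(j,k),i})\}.$$

The events $E_k\cap A_{(j,k),i}$ are disjoint as $k$ varies. Indeed, $E_k\cap E_{k'}\neq\varnothing$ forces $|k-k'|<D$, and two neighbors cannot both be active. By (S15), $\sum_kP(E_k\mid A_{(j,k),i})\le2L_jq_j^{-i}$. Jensen's inequality now yields
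$$\Big\{\frac1{|\mathcal K|}\sum_{k\in\mathcal K}P^+_{k,\delta}(E_k)\Big\}^2\le2\varepsilon_j+\frac{8D}{|\mathcal K|}\exp(2u_jx+3u_j^2).$$
The first term tends to zero because $D\to\infty$. Since $u_j^2\le C\varphi(12D)$ and $x\le2\delta\sqrt D$, condition (7) makes the exponent $o\{\log(|\mathcal K|/D)\}$. The second term therefore tends to zero as well. The existence of a suitable rate follows from (F), as in Theorem 3(c). ∎

**Proof of Theorem 4(b).** Let $\kappa_n$ be the infimum of $\sqrt x\log(1/x)w(x)$ over $0<x\le(\log^2n)/n$, so that $\kappa_n\to\infty$. Put $D_n=\lceil\log n+(\log^2n)/\kappa_n\rceil$. Then $D_n\to\infty$, $D_n=o(\log^2n)$, and for large $n$,
$$\frac{D_n}{\sqrt n}\,w(D_n/n)\ge\frac{\kappa_n\sqrt{D_n}}{\log n}\ge\sqrt{\kappa_n}.$$
Take the rate supplied by Theorem 6 for $\delta=1$ and $\mathcal K_n=(n,Tn-D_n]\cap\mathbb Z$. Fix any critical value, and let $\hat k_n$ be the first time at which the $w$-weighted detector exceeds it.

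Under $P^+_{k,1}$, the quantity $\theta_\Delta$ is a nonzero constant by (S14), and $D_n/k\to0$. Thus (S11) and $\mathbb EW_n\le C$ give $P^+_{k,1}(\hat k_n\le k+D_n)\to1$ uniformly over $\mathcal K_n$. By Theorem 6, the average of $P^+_{k,1}(\hat k_n\le k)$ over $\mathcal K_n$ must then tend to one. Each of these probabilities equals $P_0(\hat k_n\le k)$, so $P_0(\hat k_n\le Tn)\to1$. Since the critical value was arbitrary, $G_n^w\stackrel p\to\infty$. ∎
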